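\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{xspace}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}\xspace}
\newcommand{\SOI}{\DL{SOI}}
\newcommand{\SOF}{\DL{SOF}}
\newcommand{\SIF}{\DL{SIF}}
\newcommand{\SOIF}{\DL{SOIF}}
\newcommand{\ALCI}{\DL{ALCI}}
\newcommand{\ALCO}{\DL{ALCO}}
\newcommand{\ALCOI}{\DL{ALCOI}}
\newcommand{\ALCIF}{\DL{ALCIF}}
\newcommand{\ALCOIF}{\DL{ALCOIF}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Fn}{\mathsf{Fn}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\twoexp}{\textsc{2ExpTime}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
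\newtheorem{fact}{Fact}

\begin{document}
\title{Finite Query Entailment with Transitive Roles:\\ A Short Proof by Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gogacz, Ib\'a\~nez-Garc\'ia and Murlak proved that finite entailment of
unions of conjunctive queries is \twoexp-complete for the description
logics \SOI, \SOF and \SIF (where, as usual, transitive roles cannot be
declared functional). We give a short proof of this theorem that needs
no automata, unravelling or blocking. In a finite model, the witnesses
along a transitive role can be chosen so that they respect a ranking
with linearly many values. Consequently, transitivity can be removed in
polynomial time by rewriting the query. Similar rewritings remove the
nominals and the ABox, and a classical covering argument removes the
query itself. The only external ingredient of the upper bounds is that
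finite satisfiability for \ALCIF is in \textsc{ExpTime}. The lower
bounds are inherited from unrestricted entailment. The proof applies to
all positive existential queries.
\end{abstract}

\section{Introduction}

In ontology-mediated query answering one asks whether a query holds in
every model of a knowledge base. If the knowledge base describes a
database, only finite models are of interest, and discarding the others
may change the answer. In description logics (DLs) this happens when
functionality is combined with inverse roles, and also in the presence
of transitivity. For instance, if every element has a successor along a
transitive role $r$, then $\exists x\, r(x,x)$ holds in all finite
models, but fails in $(\mathbb{N},<)$.

Finite query entailment is undecidable for \DL{SHOIF}~\cite{Rudolph16}.
Gogacz, Ib\'a\~nez-Garc\'ia and Murlak~\cite{GIM18} showed that it is
\twoexp-complete for \SOI, \SOF and \SIF. For the first two logics they
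unravel a finite counter-model into an infinite forest of cliques,
recognise such forests with a B\"uchi automaton, and fold a regular
forest back into a finite model by coloured blocking. For \SIF they add
a second kind of decomposition and a type elimination procedure. The
latter calls their algorithm for \SOI and an algorithm for \ALCIF
extracted from the work of Pratt-Hartmann~\cite{PH09}.

Later work covers further logics and queries by related means. Tree
automata and blocking were adapted to \DL{SOQ}~\cite{GGIJM19} and to
queries with transitive closure~\cite{GGGIM20}. Danielski and
Kiero\'nski~\cite{DK19} solved finite satisfiability for the unary
negation fragment with transitivity, and thereby finite entailment for
\DL{SHOI}, by pruning tree-like models and reassembling their pieces. All
these proofs pass through infinite tree-like models and have to find a
way back to finite ones.

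\paragraph{Contributions.}
We prove the theorem of~\cite{GIM18} without leaving finite models. The
logics are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For each of \SOI, \SOF and \SIF, finite query entailment is
\twoexp-complete in combined complexity. The upper bound holds for
positive existential queries, hence for unions of conjunctive queries,
and the lower bound holds for conjunctive queries.
\end{theorem}

The upper bounds come from one chain of polynomial-time reductions,
\[
\SOI,\ \SOF \;\longrightarrow\; \SIF \;\longrightarrow\; \ALCIF ,
\]
followed by a reduction to finite satisfiability. The central step is
the second arrow. Its content is Lemma~\ref{lem:rank}: the elements of a
finite model can be given linearly many ranks so that each existential
restriction over a transitive role has a witness of strictly higher
rank, or a witness in the same clique. Paths made of such steps have
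short equivalents, so a query can express their transitive closure.

Several ingredients are borrowed. Choosing maximal witnesses is the idea
behind Fine's selective filtration for transitive modal
logics~\cite{Fine85}. Closest to Lemma~\ref{lem:rank} is
\cite[Lemma~8]{GMPRS26}, which for \DL{S}, without inverses, bounds the
length of certain transitive paths by the number of concept names, by
passing to a subinterpretation. Replacing transitive atoms by bounded
paths comes from~\cite{GIM18}. There the bound is read off a regular
forest and serves only the correctness proof; here it is polynomial and
known in advance, so the replacement can be the algorithm. Nominals and
ABoxes are also eliminated in~\cite{GGGIM20}, by a reduction producing
up to doubly exponentially many instances. Our way of moving equality
into the query resembles Marnette's singularisation~\cite{Marnette09}.
Finally, the treatment of \ALCIF combines covers without short
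cycles~\cite{Otto04,PH09} with the rolling-up of tree-shaped
queries~\cite{CDL98,HT00}. That result is known, and we prove it to keep
the argument self-contained.

\section{Preliminaries}\label{sec:prelim}

A \emph{role} $s$ is a role name $r$ or its inverse $r^-$, and
$(r^-)^-=r$. The concepts of \SOIF are given by
\[
C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid \{a\} \mid \exists s.C\,,
\]
where $A$ is a concept name and $a$ an individual name; $\bot$, $\sqcup$
and $\equiv$ are the usual abbreviations. A \emph{knowledge base} (KB)
$\Kk=(\Tt,\Aa)$ has a finite TBox $\Tt$ of concept inclusions (CIs)
$C\sqsubseteq D$ and declarations $\Tr(s)$ and $\Fn(s)$, and a finite
ABox $\Aa$ of assertions $A(a)$ and $r(a,b)$. In ABoxes and queries,
$r^-(b,a)$ is another notation for $r(a,b)$. We call $s$
\emph{transitive} if $\Tr(s)$ or $\Tr(s^-)$ is in $\Tt$, and
\emph{functional} if $\Fn(s)$ is in $\Tt$. As in~\cite{GIM18}, no role
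may be both.

The logic \SOI has no functionality declarations, \SOF has no inverse
roles anywhere in the TBox, and \SIF has no nominals $\{a\}$. Writing
\DL{ALC} in place of \DL{S} forbids transitivity declarations.

The semantics is standard. In a model $\Ii$, $\Tr(s)$ makes $s^\Ii$
transitive and $\Fn(s)$ makes it a partial function. The set $\Ind(\Kk)$
of individuals of $\Kk$, which we may assume non-empty, is contained in
the domain $\Delta^\Ii$, and each individual denotes itself. We write
$\Jj\subseteq\Ii$ if the domain, concept names and role names of $\Jj$
are subsets of those of $\Ii$.

\medskip

A \emph{query} is a positive existential sentence, built from atoms
$A(x)$, $r(x,y)$ and $x=y$ using $\land$, $\lor$ and $\exists$.
Conjunctive queries (CQs) and their unions are special cases. An
\emph{instance} is a pair $(\Kk,Q)$ of a KB and a query; its
interpretations interpret the finitely many names that occur in it. A
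\emph{counter-model} is a model of $\Kk$ in which $Q$ is false.
\emph{Finite entailment} is the problem of deciding whether an instance
has no finite counter-model. Two instances are \emph{equivalent} if both
have a finite counter-model or neither does.

An instance is \emph{normal} if each of its concept names $A$ has a
complement $\bar A$ with $\bar A\equiv\neg A$, and each CI is Boolean
(without roles and nominals) or has one of the forms
\[
A\equiv\{a\}\,,\qquad A\sqsubseteq\exists s.B\,.
\]
To normalise an instance, take a fresh name $X_C$ for each subconcept
$C$ of the TBox, add complements, and replace each $C\sqsubseteq D$ by
$X_C\sqsubseteq X_D$. Boolean CIs and CIs $X_{\{a\}}\equiv\{a\}$ define
$X_C$ for all $C$ except existential restrictions. For those, add
$X_{\exists s.C}\sqsubseteq\exists s.X_C$ to the TBox and enforce the
converse inclusion by adding to $Q$ the disjunct
\[
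\exists x\,\exists y\ \bar X_{\exists s.C}(x)\land s(x,y)\land X_C(y)\,.
\]
This takes polynomial time, stays within the given logic, and changes
counter-models only by interpreting each $X_C$ as $C$. Note that
universal restrictions have disappeared into the query.

\medskip

Our reductions redefine roles. A \emph{substitution} $\sigma$ assigns to
each role name $r$ a positive existential formula $\sigma_r(x,y)$, by
default $r(x,y)$. We write these formulas as relations, using $\cup$,
composition $\circ$ (from left to right), and
\[
R^{\le\ell}=R\cup R^2\cup\dots\cup R^\ell\,,
\]
which has size polynomial in $\ell$ and the size of $R$. Let $Q^\sigma$
be $Q$ with each atom $r(x,y)$ replaced by $\sigma_r(x,y)$. Let
$\sigma(\Ii)$ be $\Ii$ with each $r$ reinterpreted as the relation that
$\sigma_r$ defines in $\Ii$. Then $\Ii\models Q^\sigma$ iff
$\sigma(\Ii)\models Q$. As queries are positive existential, it follows
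that
\begin{equation}\label{eq:mono}
\text{if } \Ii\not\models Q^\sigma \text{ and } \Jj\subseteq\sigma(\Ii),
\text{ then } \Jj\not\models Q\,.
\end{equation}

We use two published results. The first concerns neither queries, nor
nominals, nor transitivity. It is proved for the larger logic
\DL{ALCQI}, where $\Fn(s)$ is written
$\top\sqsubseteq(\leqslant 1\,s\,\top)$. The second serves only the lower
bounds.

\begin{fact}[\cite{LST05}]\label{fact:sat}
Given an \ALCIF TBox and a concept name $H$, one can decide in
exponential time whether the TBox has a finite model in which $H$ is
non-empty.
\end{fact}

\begin{fact}[\cite{Lutz08,NOS16}]\label{fact:hard}
Entailment of CQs over arbitrary models is \twoexp-hard for \ALCI and
for \ALCO.
\end{fact}

\section{From finite models to finite counter-models}\label{sec:alcif}

We start at the end of the chain, where there are no transitive roles
and no nominals.

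\begin{theorem}\label{thm:alcif}
Finite entailment for \ALCIF is in \twoexp.
\end{theorem}

The proof will multiply the elements of a model, so we first make the
ABox insensitive to copying. We represent it by a hub element with one
pointer per individual. A model may then contain many hubs, each giving
its own copy of the ABox.

\begin{lemma}\label{lem:abox}
Each \ALCIF instance can be turned in polynomial time into an equivalent
\ALCIF instance whose ABox is a single assertion $H(h)$.
\end{lemma}

\begin{proof}
Let $(\Kk,Q)$ be normal. If $\Aa$ contains $s(a,b)$ and $s(a,b')$ with
$s$ functional and $b\neq b'$, then $\Kk$ has no model and we output a
fixed unsatisfiable instance. Otherwise, pick $h\in\Ind(\Kk)$, a fresh
concept name $H$, and fresh role names $p_a$ for $a\in\Ind(\Kk)$. Write
$P_a$ for $\exists p_a^-.\top$. The KB $\Kk'$ has the ABox $\{H(h)\}$.
Its TBox is obtained from $\Tt$ by replacing each
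$A\sqsubseteq\exists s.B$ with
\[
A\ \sqsubseteq\ \exists s.B\ \sqcup
\bigsqcup_{s(a,b)\in\Aa}\exists p_a^-.\exists p_b.B
\]
and adding
\begin{align*}
&H\sqsubseteq\exists p_a.\top,\quad \Fn(p_a),\quad \Fn(p_a^-)
  &&\text{for } a\in\Ind(\Kk),\\
&P_a\sqcap P_b\sqsubseteq\bot &&\text{for } a\neq b,\\
&P_a\sqsubseteq A &&\text{for } A(a)\in\Aa,\\
&P_a\sqcap\exists s.\top\sqsubseteq\bot
  &&\text{for } s(a,b)\in\Aa \text{ with $s$ functional}.
\end{align*}
The new query is $Q^\sigma$, where
$\sigma_r=r\cup\bigcup_{r(a,b)\in\Aa}p_a^-\circ p_b$.

Given a counter-model $\Mm$ of $(\Kk,Q)$, delete the edges asserted in
$\Aa$, and interpret $H$ as $\{h\}$ and $p_a$ as $\{(h,a)\}$. The result
is a model of $\Kk'$. Applying $\sigma$ restores the roles of $\Mm$, so
$Q^\sigma$ is false in it.

Conversely, let $\Ii$ be a counter-model of $(\Kk',Q^\sigma)$ and let
$\Jj=\sigma(\Ii)$, so that $\Jj\not\models Q$. Each role $s$ is
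interpreted in $\Jj$ as $s\cup\bigcup_{s(a,b)\in\Aa}p_a^-\circ p_b$,
hence $\Jj$ satisfies the CIs of $\Kk$. For each $a$, take a
$p_a$-successor of $h$. These elements are distinct, and after renaming
them to the respective individuals, $\Jj$ satisfies $\Aa$. It remains to
check each $\Fn(s)$ in $\Tt$. Suppose that $d$ has an $s$-successor in
$\Jj$ due to an assertion $s(a,b)$. Then $d\in P_a^\Ii$, which determines
$a$, and hence $b$. Moreover, $d$ has no $s$-successor in $\Ii$, and
$p_a^-\circ p_b$ is a partial function. So $d$ has only one
$s$-successor in $\Jj$. All other elements have the same $s$-successors
as in $\Ii$.
\end{proof}

We view an interpretation as a multigraph with an edge $(d,r,e)$ for each
role name $r$ and each $(d,e)\in r^\Ii$, and a CQ likewise. Cycles ignore
directions. A loop is a cycle of length~1, and two edges joining the same
two elements form a cycle of length~2.

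We say that $\Jj$ \emph{covers} $\Ii$ if there is a surjection
$\pi:\Delta^\Jj\to\Delta^\Ii$ such that $d$ and $\pi(d)$ always satisfy
the same concept names, and for every role $s$, $\pi$ maps the
$s$-successors of $d$ bijectively onto those of $\pi(d)$. By induction,
$d$ and $\pi(d)$ then satisfy the same nominal-free concepts. Thus $\Jj$
satisfies each \ALCIF TBox that $\Ii$ satisfies. A cover of a cover is
again a cover. The following construction is folklore.

\begin{lemma}\label{lem:cover}
For each $m$, every finite interpretation has a finite cover without
cycles of length at most $m$.
\end{lemma}

\begin{proof}
It suffices to give a finite cover that at least doubles the length of
the shortest cycle, and to iterate. Let $E$ be the set of edges of $\Ii$.
The cover has the domain $\Delta^\Ii\times 2^E$, and $(d,X)$ satisfies
the same concept names as $d$. For each edge $\varepsilon=(d,r,e)$ and
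each $X\subseteq E$ there is an $r$-edge from $(d,X)$ to
$(e,X\mathbin{\triangle}\{\varepsilon\})$, where $\triangle$ is symmetric
difference. The first projection shows that this is a cover.

Consider a cycle of length $k$ in the cover. Going around it restores the
second coordinate, so its projection uses each edge of $\Ii$ an even
number of times. Hence the projection has at most $k/2$ distinct edges.
If one of them is a loop, we are done. Otherwise, any two consecutive
edges of the cycle have different projections, because $(d,X)$ is
incident with just one copy of each non-loop edge at $d$. Then all
vertices of the projection have degree at least~2, so it contains a
cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alcif}]
By Lemma~\ref{lem:abox}, assume that $\Kk=(\Tt,\{H(h)\})$. Let $m$ be the
size of $Q$. Write $Q$ as a union of at most $2^m$ CQs, each with at most
$m$ variables and $m$ atoms, and remove equalities by identifying
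variables. A CQ is false iff one of its connected components is false.
We try all of the at most $m^{2^m}$ ways to select one component in each
CQ, and so we may assume that all CQs are connected.

A \emph{folding} is a CQ whose multigraph is a tree and which arises from
one of these CQs by identifying variables and merging repeated atoms.
There are at most $2^m m^m$ foldings. Root each folding $F$ arbitrarily.
For a variable $x$ of $F$, let $C_x$ be the conjunction of all $A$ with
$A(x)\in F$ and all $\exists s.C_y$ with $s(x,y)\in F$ and $y$ a child of
$x$. Let $C_F$ be the concept of the root. Then $\Ii\models F$ iff
$C_F^\Ii\neq\emptyset$. Put
\[
\Tt_Q=\Tt\cup\{C_F\sqsubseteq\bot \mid F \text{ a folding}\}\,.
\]
We claim that $(\Kk,Q)$ has a finite counter-model iff $\Tt_Q$ has a
finite model in which $H$ is non-empty. As $\Tt_Q$ has exponential size,
Fact~\ref{fact:sat} then gives the doubly exponential bound.

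Each folding implies $Q$, so each counter-model satisfies $\Tt_Q$.
Conversely, take a finite model of $\Tt_Q$ with non-empty $H$, and a
cover $\Jj$ of it as in Lemma~\ref{lem:cover}. Then $\Jj\models\Tt_Q$,
and $\Jj\models\Kk$ once an element of $H^\Jj$ is renamed to $h$. Suppose
that one of the CQs has a match in $\Jj$. The images of its atoms form a
connected multigraph with at most $m$ edges, which must be a tree. So
identifying the variables with equal images gives a folding $F$ with
$\Jj\models F$. This contradicts $C_F\sqsubseteq\bot$.
\end{proof}

\section{\SIF}\label{sec:sif}

We now remove transitivity. This step works for all of \SOIF, and it
never changes the domain of a counter-model.

\begin{theorem}\label{thm:trans}
Each \SOIF instance can be turned in polynomial time into an equivalent
\ALCOIF instance. If the former has no nominals, neither does the latter.
\end{theorem}

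The following lemma is the point where finiteness is exploited.

\begin{lemma}\label{lem:rank}
Let $R$ be a transitive relation on a finite set $\Delta$, and let
$B_1,\dots,B_n\subseteq\Delta$. There is a function
$\lambda:\Delta\to\{-n,\dots,n\}$ such that for all $d$ and $i$, if $d$
has an $R$-successor in $B_i$, then it has an $R$-successor $e\in B_i$
with
\[
\lambda(e)>\lambda(d)\,,\qquad\text{or}\qquad
\lambda(e)=\lambda(d)\ \text{ and }\ e\mathrel{R}d\,.
\]
Moreover, $-\lambda$ has the same property with respect to $R^{-1}$.
\end{lemma}

\begin{proof}
Write $d\prec e$ if $d\mathrel{R}e$ but not $e\mathrel{R}d$. By
transitivity, each of $d\mathrel{R}e\prec f$ and $d\prec e\mathrel{R}f$
implies $d\prec f$. In particular, $\prec$ is a strict partial order.
Define
\begin{align*}
\up(d)&=\{i\mid d\prec f\text{ for some }f\in B_i\}\,,\\
\down(d)&=\{i\mid f\prec d\text{ for some }f\in B_i\}\,,\\
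\lambda(d)&=|\down(d)|-|\up(d)|\,.
\end{align*}
If $d\mathrel{R}e$, then $\up(d)\supseteq\up(e)$ and
$\down(d)\subseteq\down(e)$, so $\lambda(d)\le\lambda(e)$.

Among the $R$-successors of $d$ in $B_i$ choose a $\prec$-maximal one,
$e$. Then $i\notin\up(e)$. If $e\mathrel{R}d$, then
$\lambda(e)=\lambda(d)$. Otherwise $d\prec e$, so $i\in\up(d)$ and
$\lambda(e)>\lambda(d)$. For the last claim, observe that reversing $R$
exchanges $\up$ and $\down$.
\end{proof}

The new KB will record ranks by concept names. Cliques may be large, so
it will record them in the customary way, by a function sending all
members of a clique to a common element.

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Let $(\Kk,Q)$ be normal, with $n$ concept names. To obtain $\Kk'$, drop
all transitivity declarations and do the following for each transitive
role name $r$. Add a fresh role name $c_r$ with $\Fn(c_r)$. Add fresh
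concept names $L_{r,-n},\dots,L_{r,n}$, with Boolean CIs saying that they
partition the domain, and write $L_{r^-,i}$ for $L_{r,-i}$. Replace each
CI $A\sqsubseteq\exists s.B$ with $s\in\{r,r^-\}$ by the CIs
\begin{equation}\label{eq:witness}
A\sqcap L_{s,i}\ \sqsubseteq\
\exists s.\Big(B\sqcap\bigsqcup_{j>i}L_{s,j}\Big)\ \sqcup\
\exists c_r.\exists c_r^-.(B\sqcap L_{s,i})
\end{equation}
for $-n\le i\le n$. The new query is $Q^\sigma$, where for transitive $r$
\[
\sigma_r=(r\cup c_r\circ c_r^-)^{\le\ell}\,,\qquad
\ell=(|\Aa|+1)(4n+2)\,.
\]

Let $\Mm$ be a finite counter-model of $(\Kk,Q)$. For each transitive
$r$, apply Lemma~\ref{lem:rank} to $r^\Mm$ and the extensions of the $n$
concept names, and interpret $L_{r,i}$ as $\lambda^{-1}(i)$. The relation
$r\cap r^-$ is an equivalence on the set of elements with an $r$-loop.
Let $c_r$ send each such element to a fixed representative of its class,
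and be undefined elsewhere. Then $c_r\circ c_r^-=r\cap r^-$, and the
lemma gives~\eqref{eq:witness}. As $r^\Mm$ is transitive, $\sigma_r$
defines exactly $r^\Mm$. Thus we have expanded $\Mm$ to a counter-model
of $(\Kk',Q^\sigma)$.

Conversely, let $\Ii$ be a finite counter-model of $(\Kk',Q^\sigma)$. Fix
a transitive $r$, and call $i$ the \emph{rank} of the elements of
$L_{r,i}^\Ii$. We call $(d,e)$ a \emph{step} if it is
\begin{itemize}
\item \emph{rising}: $(d,e)\in r^\Ii$ and $e$ has higher rank than $d$; or
\item \emph{flat}: $d$ and $e$ have the same rank and the same
  $c_r$-successor; or
\item \emph{asserted}: $r(d,e)\in\Aa$.
\end{itemize}
Obtain $\Jj$ from $\Ii$ by reinterpreting each transitive $r$ as the
transitive closure of its steps. By~\eqref{eq:witness}, each CI
$A\sqsubseteq\exists r.B$ is witnessed by rising or flat steps, and each
CI $A\sqsubseteq\exists r^-.B$ by such steps taken backwards. Asserted
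steps take care of the ABox. The remaining axioms of $\Kk$, including
those for nominals and functionality, do not involve the reinterpreted
roles. Hence $\Jj\models\Kk$.

By~\eqref{eq:mono}, it remains to show that $\Jj\subseteq\sigma(\Ii)$.
Every step belongs to $r\cup c_r\circ c_r^-$ in $\Ii$, so we only need to
bound the length of a shortest non-empty walk of steps between two given
elements. Such a walk uses no asserted step twice. Its asserted steps
therefore cut it into at most $|\Aa|+1$ segments of rising and flat
steps. Along a segment the rank never decreases, so at most $2n$ of its
steps are rising. No two flat steps are consecutive, because $c_r$ is
functional and so they could be replaced by one. Thus a segment has at
most $4n+1$ steps, and the walk has at most
$(|\Aa|+1)(4n+1)+|\Aa|<\ell$.
\end{proof}

Together with Theorem~\ref{thm:alcif}, this settles the upper bound for
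\SIF.

\begin{corollary}\label{cor:sif}
Finite entailment for \SIF is in \twoexp.
\end{corollary}

\section{\SOI and \SOF}\label{sec:soi}

The remaining two logics reduce to the one just treated. We allow each
nominal to have many instances, and let the query regard them as equal.

\begin{theorem}\label{thm:nom}
Each \SOI or \SOF instance can be turned in polynomial time into an
equivalent \SIF instance with the same transitivity and functionality
declarations.
\end{theorem}

\begin{proof}
Let $(\Kk,Q)$ be normal, with $k$ individuals. For each $a\in\Ind(\Kk)$
take a fresh concept name $O_a$. Obtain $\Kk'$ by replacing each $\{a\}$
with $O_a$, and adding the assertions $O_a(a)$ and the CIs
$O_a\sqcap O_b\sqsubseteq\bot$ for $a\neq b$. Let $x\approx y$ stand for
$x=y\lor\bigvee_a\big(O_a(x)\land O_a(y)\big)$, and put
\[
\sigma_r=\begin{cases}
({\approx}\circ r\circ{\approx})^{\le k+1}&\text{if $r$ is transitive,}\\
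{\approx}\circ r\circ{\approx}&\text{otherwise.}
\end{cases}
\]
With $A$ ranging over the concept names of $(\Kk,Q)$, the new query is
\[
Q'=Q^\sigma\lor\bigvee_A\exists x\,\exists y\
\big(x\approx y\land A(x)\land\bar A(y)\big)\,.
\]

In a counter-model of $(\Kk,Q)$, interpret $O_a$ as $\{a\}$. Then
$\approx$ is equality and each $\sigma_r$ defines $r$, so we get a
counter-model of $(\Kk',Q')$.

Conversely, let $\Ii$ be a counter-model of $(\Kk',Q')$. Put $\pi(d)=a$
if $d\in O_a^\Ii$, and $\pi(d)=d$ if there is no such $a$. Then
$d\approx\pi(d)$, and as $Q'$ is false, $d$ and $\pi(d)$ satisfy the same
concept names. We define $\Jj$ on the domain $\pi(\Delta^\Ii)$, which
contains all individuals and is fixed pointwise by $\pi$. Concept names
are inherited from $\Ii$. For a role name $r$ let
\[
R_r=\{(\pi(d),\pi(e))\mid (d,e)\in r^\Ii\}\,,
\]
where for functional $r$ we only use pairs $(d,e)$ with $d\in\Delta^\Jj$.
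Let $r^\Jj$ be $R_r$, closed transitively if $r$ is transitive.

We check that $\Jj\models\Kk$. The ABox, the Boolean CIs and the
transitivity declarations clearly hold. So do the CIs $A\equiv\{a\}$,
because $O_a^\Jj=\{a\}$. Functionality declarations occur only in \SOF,
where they concern role names, and they hold by the proviso in the
definition of $R_r$. Consider a CI $A\sqsubseteq\exists s.B$ and
$d\in A^\Jj$, and let $e$ be a witness for $d$ in $\Ii$. Then $\pi(e)$ is
a witness in $\Jj$. Indeed, in \SOI the proviso excludes no edges, and in
\SOF the role $s$ is a role name, so the edge starts in $d\in\Delta^\Jj$.

By~\eqref{eq:mono}, it remains to show that $\Jj\subseteq\sigma(\Ii)$.
Each $R_r$ is contained in ${\approx}\circ r\circ{\approx}$. For
transitive $r$, consider a shortest non-empty $R_r$-walk between two
given elements. Its inner elements are distinct. Each of them is an
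individual: any other $f$ has $\pi^{-1}(f)=\{f\}$, so the steps entering
and leaving $f$ come from pairs $(d,f),(f,e)\in r^\Ii$, and by
transitivity of $r^\Ii$ they could be replaced by one step. Hence the
walk has length at most $k+1$.
\end{proof}

For the lower bounds we need finite controllability of \ALCOI. It is
known (see~\cite{BGO14,GIM18}), and it also follows from the reductions
above.

\begin{corollary}\label{cor:fc}
An \ALCOI instance that has a counter-model has a finite one.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:nom} and then Lemma~\ref{lem:abox}, omitting the
declarations $\Fn(p_a)$ and $\Fn(p_a^-)$, which were needed only to
verify the functionality declarations of the input. Neither proof uses
finiteness, so we obtain an \ALCI instance with a counter-model. In the
proof of Theorem~\ref{thm:alcif}, select components that are false in
this counter-model. It is then a model of the \ALCI TBox $\Tt_Q$ in which
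$H$ is non-empty. Filtration gives a finite such model: merge the
elements that agree on all concept names and all subconcepts of $\Tt_Q$,
keeping the images of all edges. The converse directions of the three
proofs turn it into a finite counter-model of the original instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Corollary~\ref{cor:sif} and
Theorem~\ref{thm:nom}. By Fact~\ref{fact:hard} and
Corollary~\ref{cor:fc}, finite entailment of CQs is \twoexp-hard for
\ALCI and for \ALCO. The former is contained in \SOI and \SIF, and the
latter in \SOF.
\end{proof}

\section{Conclusions and Discussion}

For positive existential queries over finite models, the transitive
roles of \SOIF, and the nominals of \SOI and \SOF, can be moved into the
query at polynomial cost. Theorem~\ref{thm:main} thereby reduces to
finite satisfiability for \ALCIF.

Theorem~\ref{thm:trans} also shows that finite entailment is decidable
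for \SOIF if and only if it is decidable for \ALCOIF. The question about
\SOIF left open in~\cite{GIM18} is thus independent of transitivity. We
do not answer it: merging the instances of a nominal fails when the
incoming edges of a functional role serve as witnesses.

Our argument concerns combined complexity. The running times computed
in~\cite{GIM18} are singly exponential when the size of the individual
CQs is bounded, and we do not recover this refinement, because the
rewritten query grows with the KB. Nor do we treat role inclusions,
counting on transitive roles, or transitive closure, for which the
methods of~\cite{DK19,GGIJM19,GGGIM20} were developed.

\end{document}
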